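\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\dens}{dens}

\begin{document}
\title{\Large\bf Seasonal Bandits without Period Identification:\\
Minimax Regret and the Divisor Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policies for multi-armed bandits (MAB) with seasonal rewards often identify the period of each arm before they optimize. This requires every seasonal component to be strong. Under such a condition, Chen, Wang and Wang proved the regret bound $O(\sqrt{Td\log^2T\log(T/d)})$, where $T$ is the horizon and $d$ is the sum of the periods of the $K$ arms. We study the problem without that condition. Suppose that the periods differ across arms and are known only to be at most $L\le(T/K)^{1/14}$. We give a policy with regret $L^{o(1)}\sqrt{KLT}\log T$. For many arms and polynomially long horizons, we show that the minimax regret is $\tau^*(L)^{1\pm\varepsilon}\sqrt{KLT}$ up to a factor $\log T$, where $\tau^*(L)$ is the largest number of divisors of an integer up to $L$. In particular, $\tilde O(\sqrt{Td})$ is impossible without the condition. Under the original assumptions, we remove all logarithms from the upper bound. We also prove the conjectured lower bound $\Omega(\sqrt{Td})$ for every vector of periods.
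\end{abstract}

\section{Introduction}

\subsection{Motivation}
A retailer who rotates products through a display, or an advertiser who chooses among websites, faces rewards that rise and fall in cycles. Different options may follow different cycles, whose lengths the decision-maker (DM) rarely knows. \citet{CWW} model this situation as an MAB problem in which the mean reward of arm $k$ has an unknown period $T_k$. Their policy recovers all periods from a short initial sample and then learns the $d=\sum_kT_k$ phases. Its regret is $O(\sqrt{Td\log^2T\log(T/d)})$.

The recovery step assumes that every nonzero Fourier coefficient of every arm is large. This assumption is fragile. A smooth seasonal profile typically has weak high harmonics, and an arbitrarily small perturbation can create one. The period then cannot be reliably identified. The DM, however, only wants to collect rewards. We ask how well she can do without identifying the periods, and how much their being unknown really costs.

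\subsection{Novelty and Contribution}
\noindent\textbf{Formulation.}
We make no assumption on the Fourier coefficients and allow the periods to be unrelated to each other. The DM knows only upper bounds $T_k\le L_k$. Let $D$ be the sum and $L$ the maximum of these bounds.

\smallskip\noindent\textbf{Algorithm.}
Our policy has no estimation stage. It is optimistic over all arms and all candidate periods, and each observation is used by every candidate of the pulled arm. A candidate is dropped only when the rewards contradict its predictions. An epoch takes $O(D)$ operations.

\smallskip\noindent\textbf{Analysis.}
The answer involves the maximal number of divisors, $\tau^*(L)=2^{(1+o(1))\log L/\log\log L}$. This function grows more slowly than any power of $L$ and faster than any power of $\log L$.
\begin{itemize}
\item For every $\alpha>1$, the regret of our policy is $O(\tau^*(L)^\alpha\sqrt{TD\log T})$ plus a term logarithmic in $T$ (Theorem~\ref{thm:main}). The key tool is an inequality for ordered families of residue classes in short intervals.
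\item The exponent $1$ of $\tau^*(L)$ cannot be lowered by any policy (Theorem~\ref{thm:lower-unknown}). Unknown asynchronous periods therefore cost more than any polylogarithmic factor.
\item Under the assumptions of \citet{CWW}, a different second stage has regret $O(\sqrt{Td})$ (Theorem~\ref{thm:sharp}). The lower bound $\Omega(\sqrt{Td})$ holds for all period vectors (Theorem~\ref{thm:lower-known}). This closes their gap of $\sqrt K$.
\end{itemize}

\subsection{Literature Review}
The closest work is \citet{CWW}. Besides the upper bound above, they prove the lower bound $\Omega(\sqrt{T\max_kT_k})$. They raise $\Omega(\sqrt{Td})$ as a conjecture and verify it for equal periods. \citet{Thaker} estimate periods with Ramanujan periodicity transforms. \citet{Oh} compete against periodic action sequences in an adversarial model. In our model the optimal action sequence can have period $\lcm(T_1,\dots,T_K)$, so guarantees in terms of one common period can be vacuous.

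General contextual bandit methods need no spectral condition, but they lose a polynomial factor. A linear model with one coordinate per arm, candidate period and phase gives $\tilde O(\sqrt{TDL})$ \citep{Auer,Chu}. The regression-based method of \citet{FR} gives $\tilde O(\sqrt{TDK})$. To our knowledge these are the best bounds available for our setting. Theorem~\ref{thm:main} replaces their excess factor $\sqrt{\min\{K,L\}}$ by $L^{o(1)}$.

Several of our ingredients have precedents. The test that drops candidates is of the kind used in bandit model selection \citep{Pacchiano}, and updating estimates only when counts double is standard \citep{Jaksch}. Theorem~\ref{thm:sharp} adapts MOSS \citep{AB} and its analyses in \citet{LS} and \citet{Garivier}.

Our combinatorial argument is inspired by the decision list compression theorem of \citet{LWZ}, which concerns the uniform distribution on the Boolean cube. Like one of their examples, our hard instance is built on a threshold function. Lemma~\ref{lem:product} combines a projection inequality of Shearer type \citep{Chung,Finner} with a disjointness argument familiar from set-pair inequalities \citep{Tuza}. Residues in a short interval are far from jointly independent. To handle this we combine the large sieve \citep{MV} with random erasures, in the spirit of ``bounded independence plus noise'' \citep{HLV}.

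\smallskip\noindent\textbf{Paper Outline.}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:policy} describes the policies. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds. Section~\ref{sec:conclusion} lists what remains open. Proofs not given in the main text are in Appendix~\ref{app:proofs}.

\section{Problem Formulation}\label{sec:model}
There are $K\ge2$ arms and $T\ge2$ epochs. At epoch $t$, a possibly randomized policy $\pi$ uses the history to choose an arm $\pi_t$ and observes $Y_t=\mu_{\pi_t,t}+\epsilon_t$. The sequence $t\mapsto\mu_{k,t}$ has minimum period $T_k$, and $d=\sum_kT_k$. The pseudo-regret is
\[
R_T^\pi=\sum_{t=1}^T\Big(\max_k\mu_{k,t}-\mu_{\pi_t,t}\Big).
\]

\begin{assumption}\label{a:mean}
All means $\mu_{k,t}$ lie in $[0,1]$.
\end{assumption}
\begin{assumption}\label{a:noise}
The $\epsilon_t$ are independent, and $\E\exp(s\epsilon_t)\le\exp(\sigma^2s^2/2)$ for all real $s$, with $\sigma>0$ known.
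\end{assumption}
\begin{assumption}\label{a:cap}
The DM knows integers $L_k\ge T_k$.
\end{assumption}

Put $D=\sum_kL_k$ and $L=\max\{2,L_1,\dots,L_K\}$. Let $\tau^*(L)$ be the largest number of divisors of an integer in $[1,L]$. Wigert's theorem \citep[Theorem 317]{HW} gives
\begin{equation}\label{eq:wigert}
\log_2\tau^*(L)=(1+o(1))\frac{\log L}{\log\log L}\qquad(L\to\infty).
\end{equation}

\citet{CWW} use Assumptions~\ref{a:mean} and~\ref{a:noise} together with their own Assumptions 3 and 4, which we call the \emph{spectral conditions}. With $\bar n=\lfloor\sqrt{T/K}\rfloor$, these require $T>4K$ and, for every $k$,
\begin{equation}\label{eq:spectral}
T_k<\frac{\bar n}{2\lceil\sqrt{\bar n}\,\rceil},
\qquad b_k^{\min}\ge\sigma\zeta_{\bar n}+\zeta'_{\bar n}\,b_k^{\max}.
\end{equation}
Here $b_k^{\min}$ and $b_k^{\max}$ are the smallest and largest nonzero moduli of the coefficients in $\mu_{k,t}=\sum_{j=0}^{T_k-1}b_{k,j}\exp(2\pi ijt/T_k)$. The numbers $\zeta_{\bar n}$ and $\zeta'_{\bar n}$ are explicit, depend only on $\bar n$, and are $O(\log\bar n/\sqrt{\bar n})$. By their Theorem 2, under these conditions their stage one takes $\bar nK$ epochs and finds all periods, except with probability at most
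\begin{equation}\label{eq:fail}
\eta=448K\,\bar n^{\,0.306-0.694\log\bar n}.
\end{equation}
We use this result only in Theorem~\ref{thm:sharp}.

\section{The Proposed Learning Policies}\label{sec:policy}

\subsection{Without Spectral Conditions: Optimism over Candidate Periods}
A \emph{class} is a set $C=a+q\Z$, and $q$ is its \emph{modulus}. A \emph{candidate} is a pair $(k,q)$ with $1\le q\le L_k$. A \emph{cell} is a pair $c=(k,C)$ in which $C$ has modulus at most $L_k$. There are $D$ candidates and at most $DL$ cells. The cell is \emph{true} if the modulus equals $T_k$.

The cell $(k,C)$ records all rewards of arm $k$ observed at epochs in $C$. If it is nonempty, its \emph{level} $n_c$ is the largest power of two not exceeding its number of records, and $\hat\mu_c$ is the average of its first $n_c$ records. Its \emph{index} is
\[
U_c=\hat\mu_c+\lambda/\sqrt{n_c},\qquad\lambda=\sigma\sqrt{6\log T}.
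\]
An empty cell has index $+\infty$. Ties are broken by a fixed order of the cells.

\begin{algorithm}[h]
\caption{optimism over candidate periods}\label{alg:main}
\begin{algorithmic}[1]
\State Input: $T$, $\sigma$ and $L_1,\dots,L_K$
\State Make every candidate $(k,q)$ active and set $N_{k,q}=Z_{k,q}=0$
\For{$t=1:T$}
\State Among the cells $(k,t+q\Z)$ with $(k,q)$ active, \emph{select} the one with the largest index
\State Call it $c=(k,t+q\Z)$; pull arm $k$ and observe $Y_t$
\If{$c$ is nonempty} \Comment{$t$ is a \emph{test epoch} of $(k,q)$}
\State $N_{k,q}\gets N_{k,q}+1$ and $Z_{k,q}\gets Z_{k,q}+\hat\mu_c-\lambda/\sqrt{n_c}-Y_t$
\State Deactivate $(k,q)$ if $Z_{k,q}>\lambda\sqrt{N_{k,q}}$
\EndIf
\State Record $Y_t$ in the cell $(k,t+q'\Z)$ for every $q'\le L_k$\label{step:share}
\EndFor
\end{algorithmic}
\end{algorithm}

If no candidate remains active, the policy stops selecting cells and pulls arbitrary arms.

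\smallskip\noindent\textbf{Testing Predictions.}
The statistic $Z_{k,q}$ measures how far the rewards fall short of the lower confidence bounds of candidate $(k,q)$. A wrong period may stay active forever, provided its predictions are good when it is selected.

\smallskip\noindent\textbf{Sharing Observations.}
Exploring all cells separately would cost about $\sqrt{TDL}$. Because of Step~\ref{step:share}, many cells fill up without being selected. The analysis must quantify this effect, although the epochs at which an arm is pulled depend on the cycles of all other arms.

\subsection{With Spectral Conditions: A Sharper Stage Two}\label{sec:moss}
Given the true periods, \emph{phasewise MOSS} keeps only the $d$ true cells. A cell with $j\ge1$ records has index equal to their average plus
\[
b(j)=2\sigma\sqrt{\frac{\log_+(T/(dj))}{j}},\qquad\log_+y=\max\{0,\log y\}.
\]
An empty cell has index $+\infty$. At epoch $t$, the policy pulls the arm $k$ whose cell $(k,t+T_k\Z)$ has the largest index. The \emph{two-stage policy} runs stage one of \citet{CWW} and then starts phasewise MOSS with the estimated periods and empty cells.

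\section{Upper Bound for the Regret}\label{sec:upper}
The first theorem holds for arbitrary seasonal profiles.

\begin{theorem}\label{thm:main}
For every $\alpha>1$ there is a number $\beta$ such that, under Assumptions~\ref{a:mean}--\ref{a:cap}, Algorithm~\ref{alg:main} satisfies
\[
\E[R_T^\pi]\le\textit{Constant}\cdot(1+\sigma)\Big(\tau^*(L)^{\alpha}\sqrt{TD\log T}+DL^{\beta}\log T\Big).
\]
The Constant depends only on $\alpha$. For $\alpha=6$ one can take $\beta=13/2$.
\end{theorem}

The policy does not depend on $\alpha$. For fixed $\sigma$ and $L\le(T/K)^{1/14}$, the choice $\alpha=6$ gives regret $O(L^{o(1)}\sqrt{TD}\log T)$. The second theorem keeps the assumptions of \citet{CWW} and removes their logarithms.

\begin{theorem}\label{thm:sharp}
Under Assumptions~\ref{a:mean} and~\ref{a:noise}, phasewise MOSS with the true periods has expected regret at most $(1+17\sigma)\sqrt{Td}$. If the spectral conditions also hold, the two-stage policy satisfies
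\[
\E[R_T^\pi]\le(2+17\sigma)\sqrt{Td}+T\eta .
\]
\end{theorem}

The remainder $T\eta$, with $\eta$ from \eqref{eq:fail}, is the cost of misidentification, which also arises in the proof of \citet{CWW}. It tends to zero as $T\to\infty$, uniformly over $K\le T^{1-\varepsilon}$ for any fixed $\varepsilon>0$.

Theorem~\ref{thm:sharp} is proved in Appendix~\ref{app:regret}. The proof of Theorem~\ref{thm:main} has two parts. Section~\ref{sec:chains} is purely arithmetic, and Section~\ref{sec:widths} applies it to the policy. Throughout, $u\ge4$ is a fixed integer and $z\ge2$ is a real number. Both are chosen at the end. We put $w=\lceil\log L/\log z\rceil$.

\subsection{Bound the Weight of a Chain of Classes}\label{sec:chains}
While the indices stay fixed, the policy ranks the cells and selects the first whose class contains $t$. This suggests the following notion, in which an interval means a finite set of consecutive integers.

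For $0<\rho\le1$, a \emph{$\rho$-chain} is a sequence of classes $C_1,\dots,C_m$ with moduli $q_i\le L$ such that each $i$ has an interval $I_i$ with
\[
|I_i\cap C_i|\ge L^{2u+2}
\quad\text{and}\quad
\Big|(I_i\cap C_i)\setminus\bigcup_{j<i}C_j\Big|\ge\rho\,|I_i\cap C_i|.
\]
Its \emph{weight} is $\sum_i1/q_i$. Our aim is to bound the weight by $L^{o(1)}/\sqrt\rho$. We begin with an analogue for independent variables.

\begin{lemma}\label{lem:product}
Let $E_1,\dots,E_m$ be events of positive probability, each of which prescribes the values of at most $w$ members of a family of independent, finite-valued random variables. For every $\gamma\in(0,1)$,
\[
\sum_{i=1}^m\PR(E_i)\,\PR\big(\text{no $E_j$ with $j<i$ occurs}\mid E_i\big)^{\gamma}\le\gamma^{-w}.
\]
\end{lemma}

To apply it, we build a random model of the integers. Call a positive integer \emph{rough} if it has no prime factor $\le z$. A rough $q\le L$ has at most $w$ prime factors, counted with multiplicity.

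For every prime $\ell>z$, draw an infinite sequence of independent uniform base-$\ell$ digits. By the Chinese remainder theorem, these define an object $x$ that has a uniformly distributed residue modulo every rough number. Given $\delta>0$, independently \emph{mark} each base-$\ell$ digit with probability $\ell^{-\delta}$. A rough number $r=\prod_\ell\ell^{a_\ell}$ is \emph{visible} if, for every $\ell$, the lowest $a_\ell$ base-$\ell$ digits are marked. Thus $r$ is visible with probability $r^{-\delta}$. Divisors and least common multiples of visible numbers are visible.

For a class $C=a+q\Z$ with rough modulus $q\le L$, define the event
\[
\tilde C=\{q\text{ is visible and }x\equiv a \pmod q\}.
\]
It has probability $q^{-1-\delta}$ and prescribes at most $w$ of the independent pairs (digit, mark). For classes $B$ and $C$, let $\dens(C\mid B)$ be the natural density of $C\cap B$ divided by that of $B$. The next lemma compares an interval with the model.

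\begin{lemma}\label{lem:transfer}
Let $C_1,\dots,C_m$ be classes with rough moduli at most $L$, with repetitions allowed. Suppose that $\sum_j\dens(C_j\mid B)\le\Gamma$ for every class $B$ with rough modulus at most $L^{u+1}$. If a fraction $\rho$ of an interval of at least $L^{2u+2}$ integers lies in no $C_j$, then
\[
\rho\le4\,\PR(\text{no }\tilde C_j\text{ occurs})+2^{w+2}\,\Gamma L^{-u\delta}.
\]
\end{lemma}

The marks cost a factor of at most $L^\delta$ in the probability of a class, while they reduce the error by $L^{u\delta}$. Balancing these effects gives the desired inequality.

\begin{lemma}\label{lem:chain}
Every $\rho$-chain has weight at most $A/\sqrt\rho$, where
\[
A=\sqrt8\,(1+\log_2L)^z\kappa_u^{\,w},
\qquad
\kappa_u=\Big[2\e(u+2)\Big(\frac{2u}{u-3}\Big)^u\Big]^{1/(u-1)}.
\]
\end{lemma}

\subsection{Bound the Regret by the Confidence Widths}\label{sec:widths}
At a test epoch $t$, let $n(t)$ be the level of the selected cell. Put $W=\sum_tn(t)^{-1/2}$, where the sum runs over all test epochs. The first lemma shows that wrong candidates cost little beyond their confidence widths.

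\begin{lemma}\label{lem:regret}
Algorithm~\ref{alg:main} satisfies $\E[R_T^\pi]\le4+2DL+2\lambda\sqrt{TD}+2\lambda\,\E[W]$.
\end{lemma}

To bound $W$ we use Lemma~\ref{lem:chain} twice. Consider the cells that, in a block of epochs, are selected on about a fraction $\rho$ of their class. Ordering them by index shows that they account for $O(AT\sqrt\rho)$ epochs in all. Ordering the cells of one arm by their last selection shows that, in effect, only $O(AL_k/\sqrt\rho)$ of them are explored at each level. The contribution to $W$ is governed by the product of these counts, in which $\rho$ cancels.

\begin{lemma}\label{lem:width}
Let $V=L^{2u+3}$. On every sample path,
\[
W\le80A(2+\log_2V)\sqrt{TD}+7DL\sqrt{3V(1+\log_2T)}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\kappa_u\to2$ as $u\to\infty$, we can choose $u$ with $\log_2\kappa_u<\alpha$. For $\alpha=6$ take $u=4$, as $\kappa_4<52$. Let $z=\log L/(\log\log L)^3$ for large $L$, and $z=2$ for the finitely many remaining $L$. Then $w\sim\log L/\log\log L$ and $(1+\log_2L)^z(2+\log_2V)=2^{o(w)}$. By \eqref{eq:wigert},
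\[
A(2+\log_2V)\le\textit{Constant}\cdot\tau^*(L)^\alpha .
\]
Lemmas~\ref{lem:regret} and~\ref{lem:width} now give the theorem with $\beta=u+5/2$.
\end{proof}

\section{Lower Bound for the Regret}\label{sec:lower}
In this section the noise is standard Gaussian and the means lie in $[0,1]$. We first consider known periods.

\begin{theorem}\label{thm:lower-known}
Fix any $T_1,\dots,T_K$ and any $T\ge d$. For every policy, even one that knows the periods, there is an instance with exactly these minimum periods on which
\[
\E[R_T^\pi]\ge\sqrt{Td}/2048.
\]
There is an absolute constant $c_0>0$ such that this instance satisfies the spectral conditions whenever $\bar n\ge1/c_0$ and $\max_kT_k\le c_0\sqrt{\bar n}/\log\bar n$.
\end{theorem}

With known periods the minimax regret is therefore $\Theta(\sqrt{Td})$, whatever the arithmetic relations among them. With unknown periods, arithmetic matters.

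\begin{theorem}\label{thm:lower-unknown}
For every $\alpha<1$ there is an integer $v$ with the following property. For all sufficiently large $L$, all $K\ge L^2$, all $T\ge KL^v$ and every policy, there is an instance with all periods at most $L$ on which
\[
\E[R_T^\pi]\ge\tau^*(L)^\alpha\sqrt{KLT}.
\]
\end{theorem}

The construction uses many overlapping classes whose moduli are products of primes of similar size. A few arms pay $1$ wherever two of these classes overlap. An observation that is informative about two classes is then expensive, so each class becomes a separate bandit problem.

Let $\mathcal R(T,K,L)$ be the minimax expected regret over instances with all periods at most $L$. The second term of Theorem~\ref{thm:main} is at most $\sqrt{TD}\log T$ once $T\ge DL^{2\beta}$. Theorems~\ref{thm:main} and~\ref{thm:lower-unknown} thus give the following.

\begin{corollary}
For every $\varepsilon>0$ there is an integer $v\ge5$ such that, for all sufficiently large $L$, all $K\ge L^2$ and all $T\ge KL^v$,
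\[
\tau^*(L)^{1-\varepsilon}\sqrt{KLT}\le\mathcal R(T,K,L)\le\tau^*(L)^{1+\varepsilon}\sqrt{KLT}\,\log T.
\]
\end{corollary}

For example, take $K=L^2$ and $T=KL^v$. For large $L$, the first inequality in \eqref{eq:spectral} holds, $d\le KL$, and $\tau^*(L)$ exceeds any fixed power of $\log T$. Hence, if only the condition on the Fourier coefficients is deleted from the theorem of \citet{CWW}, no policy achieves $\tilde O(\sqrt{Td})$.

\section{Conclusion}\label{sec:conclusion}
The optimal regret for seasonal bandits is of order $\sqrt{Td}$ when the periods are known, and the same rate is attainable under the spectral conditions. When only upper bounds on the periods are known, a simple optimistic policy comes within a subpolynomial factor of $\sqrt{TD}$. With many arms, that factor is given by the divisor function. Three questions remain open.
\begin{itemize}
\item Theorem~\ref{thm:main} scales with the supplied bounds $L_k$, so it is weak if they are very loose. We have not determined the cost of adapting to the true sizes of asynchronous periods.
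\item For equal bounds $L_k=L$, Theorem~\ref{thm:main} is near-optimal when $L\le(T/K)^{1/14}$. The spectral conditions allow periods of order $(T/K)^{1/4}$. We do not know the rate for such periods without those conditions.
\item Theorem~\ref{thm:lower-unknown} assumes $K\ge L^2$. The excess factor is always $\tilde O(\sqrt K)$, and its exact behavior for smaller $K$ is unknown.
\end{itemize}

\appendix
\section{Table of Notations}
\begin{center}\small
\begin{tabular}{ll}
\toprule
$T_k$, $d$ & the period of arm $k$, and the sum of the periods\\
$L_k$, $D$, $L$ & the known bound on $T_k$, the sum of the bounds, and their maximum (at least 2)\\
$\tau^*(L)$ & the largest number of divisors of an integer up to $L$\\
$n_c$, $\hat\mu_c$, $U_c$ & the level, average and index of cell $c$\\
$n(t)$, $W$ & the level of the cell selected at test epoch $t$, and $\sum_tn(t)^{-1/2}$\\
$u$, $z$, $w$ & parameters of the analysis, with $w=\lceil\log L/\log z\rceil$\\
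$\tilde C$ & the event that represents class $C$ in the random model\\
$A$, $V$ & the factor in Lemma~\ref{lem:chain}, and the block length $L^{2u+3}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proofs in Section~\ref{sec:chains}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:product}}]
Only finitely many variables matter. Let the random set $J$ contain each of them independently with probability $\gamma$. For an event $G$, let $G^J$ be the set of outcomes that agree on $J$ with some outcome in $G$. We first show that
\begin{equation}\label{eq:projection}
\E_J\,\PR(G^J)\ge\PR(G)^\gamma .
\end{equation}
We use induction on the number of variables. The claim is trivial if there are none or if $\PR(G)=0$. Let $G_y$ be the section of $G$ at value $y$ of the last variable, and let $p=\PR(\bigcup_yG_y)$, so that $\PR(G_y)\le p$. Condition on whether the last variable belongs to $J$. The induction hypothesis gives
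\[
\E_J\,\PR(G^J)\ge(1-\gamma)p^\gamma+\gamma\,\E_y\big[\PR(G_y)^\gamma\big]
\ge(1-\gamma)p^\gamma+\gamma p^{\gamma-1}\PR(G)\ge\PR(G)^\gamma .
\]
The last step is the weighted inequality of arithmetic and geometric means.

Now let $J_i$ be the set of variables prescribed by $E_i$, and let $F_i=E_i\setminus\bigcup_{j<i}E_j$. If $j<i$ and $J_j\subseteq J$, then $F_j^J\subseteq E_j$ and $F_i^J\cap E_j=\emptyset$. The events $F_i^J$ with $J_i\subseteq J$ are therefore disjoint, so
\[
\sum_i\one\{J_i\subseteq J\}\,\PR(F_i^J)\le1 .
\]
Take the expectation over $J$ and apply \eqref{eq:projection} to the variables outside $J_i$. The $i$th term has expectation at least $\gamma^w\PR(E_i)\PR(F_i\mid E_i)^\gamma$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:transfer}}]
Write $\chi(y)=\exp(2\pi iy)$, and let $\sum_b^*$ run over $1\le b\le r$ with $\gcd(b,r)=1$. The large sieve inequality \citep{MV} states that, for an interval $I$ of $H$ integers and complex numbers $a_t$,
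\[
\sum_{r\le Q}\sideset{}{^*}\sum_b\Big|\sum_{t\in I}a_t\chi(bt/r)\Big|^2\le(H+Q^2)\sum_{t\in I}|a_t|^2 .
\]
Let $I$ be the given interval and $S$ its uncovered part, with $|S|=\rho H>0$. Define the real functions
\[
f_r(x)=\frac1H\sideset{}{^*}\sum_b\sum_{t\in S}\chi\big(b(x-t)/r\big).
\]
In the rest of the proof, $r$ ranges over rough numbers. The $f_r$ are orthogonal, $f_1=\rho$, and the large sieve with $Q=L^{u+1}$ gives
\begin{equation}\label{eq:energy}
\sum_{r\le L^{u+1}}\E[f_r^2]\le2\rho .
\end{equation}
Put
\[
\phi=\sum_{\substack{r\le L^u\\ r\text{ visible}}}f_r(x),\qquad
\psi=\sum_{\substack{L^u<r\le L^{u+1}\\ r\text{ visible}}}f_r(x),\qquad
F=\sum_j\one_{\tilde C_j}.
\]
Then $\E[\phi]=\rho$ and $\E[\phi^2]\le2\rho$.

\emph{Step 1: $\E[F\phi^2]\le\E[F\psi^2]$.}
Fix the marks. Let $g$ be a linear combination of functions $x\mapsto\chi(bx/r)$ in which $b/r$ is reduced and $r\le L^{u+1}$ is visible. Orthogonality of these functions gives
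\[
\E_x\big[g\cdot(\phi+\psi)\big]=\frac1H\sum_{t\in S}g(t).
\]
Suppose that the modulus $q$ of $C_j$ is visible. Then $g=\one_{C_j}\phi$ has this form, because each of its denominators divides $\lcm(q,r)$ for some visible $r\le L^u$. This $g$ vanishes on $S$. Summing over $j$ and averaging over the marks, we get $\E[F\phi^2]=-\E[F\phi\psi]$. The Cauchy--Schwarz inequality completes the step.

\emph{Step 2: bounding $\E[F\psi^2]$.}
Let $C$ be one of the classes and $q$ its modulus. If $\E[\one_Cf_rf_{r'}]\ne0$, then $b/r+b'/r'\in q^{-1}\Z$ for some reduced fractions $b/r$ and $b'/r'$. This forces $\lcm(r,q)=\lcm(r',q)$. Group the terms of $\psi$ by the value of $\lcm(r,q)$. Within a group, the exponent of a prime in $r$ is either determined or at most its exponent in $q$. A group thus has no more members than $q$ has divisors, which is at most $2^w$. Applying Cauchy--Schwarz within groups,
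\[
\E[\one_{\tilde C}\psi^2]\le\E[\one_C(x)\psi^2]\le2^w\sum_{L^u<r\le L^{u+1}}r^{-\delta}\,\E[\one_Cf_r^2].
\]
Since $f_r$ depends only on $x$ modulo $r$, the hypothesis gives $\sum_j\E[\one_{C_j}f_r^2]\le\Gamma\,\E[f_r^2]$. By \eqref{eq:energy}, $\E[F\psi^2]\le2\rho\cdot2^w\Gamma L^{-u\delta}$.

\emph{Step 3.}
Split $\E[\phi]$ according to whether $F=0$ or $F\ge1$:
\[
\rho\le\sqrt{\PR(F=0)\,\E[\phi^2]}+\sqrt{\E[F\phi^2]}
\le\sqrt{2\rho}\,\Big(\sqrt{\PR(F=0)}+\sqrt{2^w\Gamma L^{-u\delta}}\Big).
\]
Squaring and using $(a+b)^2\le2a^2+2b^2$ proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:chain}}]
To \emph{rescale} by a class $B=b+s\Z$ is to replace every set by its preimage under $y\mapsto b+sy$. Intervals become intervals, and a class of modulus $q$ that meets $B$ becomes a class of modulus $q/\gcd(q,s)$. A subsequence of a $\rho$-chain is a $\rho$-chain. Hence the members of a $\rho$-chain that are contained in $B$ rescale to a $\rho$-chain of weight
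\[
N(B)=s\sum_{i:\,C_i\subseteq B}1/q_i .
\]

\emph{Step 1: reduction to rough moduli.}
Write $q_i=s_iq_i'$, where $q_i'$ is rough and all prime factors of $s_i$ are at most $z$. There are at most $(1+\log_2L)^z$ possible values $s$ of $s_i$. For each, split the classes with $s_i=s$ among the $s$ classes modulo $s$ and rescale. This yields $s$ chains with rough moduli, whose average weight is $\sum_{i:s_i=s}1/q_i$. It therefore suffices to bound the weight of a nonempty $\rho$-chain with rough moduli by $\kappa_u^w\sqrt{8/\rho}$.

\emph{Step 2: passing to the heaviest class.}
Only finitely many $B$ have $N(B)>0$. Choose one that maximizes $N(B)$, keep the classes contained in it, and rescale. The weight does not decrease and the moduli remain rough. The new chain has a weight $N$ with $N(B)\le N$ for all $B$. In particular $N\ge N(C_1)\ge1$.

Let $B=b+r\Z$ have rough modulus $r\le L^{u+2}$, and put $s=\gcd(q_j,r)$. Then $\dens(C_j\mid B)$ equals $s/q_j$ if $C_j\subseteq b+s\Z$, and zero otherwise. The number $r$ has at most $(u+2)w$ prime factors, of which a divisor $s\le L$ uses at most $w$. Thus
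\begin{equation}\label{eq:gamma}
\sum_j\dens(C_j\mid B)\le\sum_{s\mid r,\ s\le L}N(b+s\Z)
\le N\sum_{a=0}^w\binom{(u+2)w}{a}\le N\big(\e(u+2)\big)^w=:\Gamma .
\end{equation}

\emph{Step 3: transfer to the model.}
Define $\delta>0$ by $L^{u\delta}=2^{w+3}\Gamma/\rho$. Fix $i$, write $C_i=a+q_i\Z$, and rescale by $C_i$ the earlier classes that meet it. They leave uncovered a fraction at least $\rho$ of an interval of at least $L^{2u+2}$ integers. A class of rough modulus at most $L^{u+1}$ after rescaling comes from one of rough modulus at most $L^{u+2}$. So \eqref{eq:gamma} verifies the hypothesis of Lemma~\ref{lem:transfer}.

Conditionally on $\tilde C_i$, replace $x$ by $(x-a)/q_i$ and call $r$ visible when $q_ir$ is visible. This is a copy of the random model. In it, $\tilde C_j$ is the event of the rescaled class if $C_j$ meets $C_i$, and is impossible otherwise. The error term in Lemma~\ref{lem:transfer} equals $\rho/2$, so
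\[
\PR\big(\text{no $\tilde C_j$ with $j<i$ occurs}\mid\tilde C_i\big)\ge\rho/8 .
\]

\emph{Step 4.}
Apply Lemma~\ref{lem:product} to the events $\tilde C_i$ with $\gamma=(u-3)/(2u)$. Since $\PR(\tilde C_i)\ge L^{-\delta}/q_i$, we obtain $N\le\gamma^{-w}(8/\rho)^\gamma L^\delta$. Raise this to the power $u$ and substitute the value of $L^{u\delta}$:
\[
N^{u-1}\le\big[2\e(u+2)\gamma^{-u}\big]^w(8/\rho)^{\gamma u+1}.
\]
As $\gamma u+1=(u-1)/2$, this says that $N\le\kappa_u^w\sqrt{8/\rho}$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:widths} and of Theorem~\ref{thm:sharp}}\label{app:regret}
Suppose that a rule decides, before $\epsilon_t$ is revealed, whether epoch $t$ is counted. Let $S_j$ be the total noise over the first $j$ counted epochs, or over all of them if there are fewer. The maximal inequality for the exponential supermartingale gives, for $y>0$,
\begin{equation}\label{eq:maximal}
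\PR\Big(\max_{j\le n}S_j>y\Big)\le\exp\big(-y^2/(2n\sigma^2)\big).
\end{equation}
The same bound holds for $-S_j$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:regret}}]
The claim is trivial if $D>T$, so assume $D\le T$. Apply \eqref{eq:maximal} to the records of each true cell and to the test epochs of each candidate. These are at most $2D$ rules. Except with probability $2D\cdot T\cdot2T^{-3}\le4/T$, all of them satisfy $|S_j|\le\lambda\sqrt j$ for all $j\le T$. The exceptional event adds at most $4$ to the expected regret. We work on its complement.

For a nonempty true cell $c$, the average $\hat\mu_c$ is within $\lambda/\sqrt{n_c}$ of the mean of the cell. Each increment of $Z_{k,T_k}$ is therefore at most $-\epsilon_t$, and $(k,T_k)$ is never deactivated. It follows that the selected index is always at least $\max_k\mu_{k,t}$. At a test epoch with selected cell $c$, the regret is at most
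\[
U_c-\mu_{\pi_t,t}=\frac{2\lambda}{\sqrt{n(t)}}+\Big(\hat\mu_c-\frac{\lambda}{\sqrt{n_c}}-Y_t\Big)+\epsilon_t .
\]
Consider a candidate with $N\ge1$ test epochs in total. It survived the first $N-1$ of them. Over those epochs, the second and third terms each sum to at most $\lambda\sqrt N$. Its last test epoch costs at most $1$. At most $DL$ epochs select an empty cell, and $\sum_{k,q}\sqrt{N_{k,q}}\le\sqrt{TD}$. Altogether,
\[
R_T^\pi\le DL+D+2\lambda\sqrt{TD}+2\lambda W.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:width}}]
We use a counting bound. Suppose that a set of at most $X$ test epochs contains at most $Yn$ epochs of level $n$, for every power of two $n$. Splitting at $n=X/Y$ and summing two geometric series, its contribution to $W$ is at most
\begin{equation}\label{eq:count}
\sum_n\frac{\min\{X,Yn\}}{\sqrt n}\le7\sqrt{XY}.
\end{equation}
Note that a cell is selected at most $n$ times at level $n$, since each selection adds a record.

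\emph{Step 1: blocks with a change.}
Cut the horizon into consecutive blocks of length $V$. A block is \emph{quiet} if it is complete and none of its epochs deactivates a candidate or brings the number of records of a cell to a power of two (including $1$). At most $DL(1+\log_2T)+D+1\le3DL(1+\log_2T)$ blocks are not quiet. By \eqref{eq:count} with $X=3VDL(1+\log_2T)$ and $Y=DL$, they contribute at most the second term of the lemma.

In a quiet block $I$, the levels, indices and active candidates are constant. For a cell $c=(k,C)$, let $S(I,c)$ be the set of epochs in $I$ that select $c$. If this set is nonempty, we give it and its epochs the \emph{type} $\rho\in\{1,\frac12,\frac14,\dots\}$ for which
\[
\rho\le|S(I,c)|/|I\cap C|<2\rho .
\]
There are at most $2+\log_2V$ types. A class of modulus $q\le L$ satisfies $L^{2u+2}\le|I\cap C|\le2V/q$. We now fix a type $\rho$.

\emph{Step 2: at most $4AT\sqrt\rho$ epochs have type $\rho$.}
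In a quiet block $I$, list the cells whose sets $S(I,c)$ have type $\rho$ by decreasing index, with the tie-breaking rule of the policy. An epoch that selects a cell cannot lie in the class of an earlier one. The listed classes thus form a $\rho$-chain. By Lemma~\ref{lem:chain}, the block has at most $4\rho V\cdot A/\sqrt\rho$ epochs of type $\rho$. There are at most $T/V$ quiet blocks.

\emph{Step 3: for each arm $k$ and level $n$, at most $32AL_kn/\sqrt\rho$ epochs of type $\rho$ select a cell of arm $k$ at level $n$.}
Let $\mathcal E$ be the set of these epochs. Let $\mathcal E_c\subseteq\mathcal E$ consist of those that select $c$, and put $m_c=|\mathcal E_c|\le n$. Consider only cells with $m_c>0$, and write $c'\prec c$ if $\max\mathcal E_{c'}>\max\mathcal E_c$.

Say that $c'$ \emph{covers} an epoch $t\in\mathcal E_c$ if $c'\prec c$ and $t$ lies in the class of $c'$. The reward of such an epoch is recorded in $c'$ before epoch $\max\mathcal E_{c'}$, at which $c'$ still has fewer than $2n$ records. So each cell covers fewer than $2n$ epochs.

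With the sample path fixed, \emph{keep} each cell independently with probability $m_c/(4n)$. Call an epoch \emph{free} if no kept cell covers it. The expected number of epochs that are not free is at most $\sum_c2n\cdot m_c/(4n)=|\mathcal E|/2$. Let $\varphi_c$ be the fraction of free epochs in $\mathcal E_c$. It is independent of whether $c$ is kept. Let $\mathcal G$ be the set of kept cells with $\varphi_c\ge1/4$. Then
\[
\E|\mathcal G|=\sum_c\frac{m_c}{4n}\PR\big(\varphi_c\ge\tfrac14\big)
\ge\frac1{4n}\sum_cm_c\big(\E[\varphi_c]-\tfrac14\big)\ge\frac{|\mathcal E|}{16n}.
\]

Each $\mathcal E_c$ is a disjoint union of entire sets $S(I,c)$ of type $\rho$. If $c=(k,C)\in\mathcal G$, at least a quarter of one of these sets is free. In that block, a fraction at least $\rho/4$ of $I\cap C$ avoids the classes of all kept cells $c'\prec c$. The classes of $\mathcal G$, ordered by $\prec$, therefore form a $(\rho/4)$-chain. Their moduli are at most $L_k$, so Lemma~\ref{lem:chain} gives $|\mathcal G|\le2AL_k/\sqrt\rho$ for every outcome. This proves the claim of Step 3.

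\emph{Step 4.}
Apply \eqref{eq:count} with $X=4AT\sqrt\rho$ and $Y=32AD/\sqrt\rho$. Each type contributes at most $7\sqrt{128}\,A\sqrt{TD}\le80A\sqrt{TD}$. Summing over the types completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sharp}}]
We may assume $d\le T$. Put $n_0=T/d$ and $y_0=\sigma/\sqrt{n_0}$. For a true cell $c$, let $S_{c,j}$ be the noise sums of its records, and let $\xi_c=\sup_{j\ge1}(-S_{c,j}/j-b(j))_+$. If $\xi_c>y>0$, there are $i\ge0$ and $j\in[2^i,2^{i+1})$ with
\[
-S_{c,j}>2^iy+2\sigma\sqrt{2^i\log_+(n_0/2^{i+1})}.
\]
Hence \eqref{eq:maximal} gives
\[
\PR(\xi_c>y)\le\sum_{i\ge0}\frac{2^{i+1}}{n_0}\e^{-2^iy^2/(4\sigma^2)}
\le\frac4{n_0}\int_0^\infty\e^{-sy^2/(4\sigma^2)}\,\mathrm ds=\frac{16y_0^2}{y^2}.
\]
Integrating $\min\{1,16y_0^2/y^2\}$ shows that $\E[\xi_c]\le8y_0$.

At most $d$ epochs choose an empty cell. Suppose that epoch $t$ chooses a cell $c$ with $j\ge1$ records. Let $c_t^*$ be the true cell of an optimal arm at $t$, which is not random. Comparing the two indices bounds the regret of the epoch by
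\[
\xi_{c_t^*}+y_0+(S_{c,j}/j-y_0)_++b(j).
\]
Each pair $(c,j)$ occurs at most once. By \eqref{eq:maximal} and the monotonicity of $b$,
\begin{align*}
\sum_{j\ge1}\E(S_{c,j}/j-y_0)_+&\le\int_{y_0}^\infty\sum_{j\ge1}\e^{-jy^2/(2\sigma^2)}\,\mathrm dy
\le\int_{y_0}^\infty\frac{2\sigma^2}{y^2}\,\mathrm dy=2\sigma\sqrt{n_0},\\
\sum_{j\ge1}b(j)&\le\int_0^{n_0}b(s)\,\mathrm ds=2\sigma\sqrt{2\pi n_0}.
\end{align*}
The expected regret is thus at most $d+9Ty_0+(2+2\sqrt{2\pi})\sigma d\sqrt{n_0}\le(1+17\sigma)\sqrt{Td}$.

The same argument applies if the policy starts at a later epoch. Stage one costs at most $\bar nK\le\sqrt{Td}$. It fails with probability at most $\eta$, and its outcome is independent of the later noise. This gives the second claim.
\end{proof}

\subsection{Proofs in Section~\ref{sec:lower}}
We use the standard change of measure \citep[Chapters 14 and 15]{LS}. Let $\E$ and $\E'$ refer to instances with means $\mu$ and $\mu'$, and let $N\in[0,\bar N]$ be determined by the first $t_0$ epochs. The chain rule for relative entropy and Pinsker's inequality give
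\begin{equation}\label{eq:pinsker}
\E'[N]\le\E[N]+\frac{\bar N}2\Big(\E\sum_{t\le t_0}(\mu_{\pi_t,t}-\mu'_{\pi_t,t})^2\Big)^{1/2}.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower-known}}]
Let arm 1 have the smallest period, so that $d'=\sum_{k\ge2}T_k\ge d/2$. Put
\[
\Delta=\frac1{32}\sqrt{\frac{d'}{2T}},\qquad p_k=\frac{T_k}{2d'}\le\frac12\quad(k\ge2).
\]
Arm $k$ is \emph{closed} at $t$ if $T_k\ge2$ and $T_k\mid t$, and \emph{open} otherwise. A closed arm has mean $0$. When open, arm 1 has mean $1/2$. For $k\ge2$, each open phase $a$ modulo $T_k$ independently receives the mean $1/2+\Delta$ with probability $p_k$, and $1/2-\Delta$ otherwise. The zeros ensure that the minimum periods are exactly $T_1,\dots,T_K$.

We count regret only at epochs where arm 1 is open, and we measure rewards relative to $1/2$. For each $k\ge2$, arms 1 and $k$ are both open at no fewer than $T-T/2-T/3=T/6$ epochs. Let $s_t\le1/2$ be the sum of $p_k$ over the open arms $k\ge2$. At a counted epoch, some arm has mean $1/2+\Delta$ with probability at least $1-\e^{-s_t}\ge3s_t/4$. The expected optimal gain is therefore at least
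\[
\frac34\,\Delta\cdot\frac T6\sum_{k\ge2}p_k=\frac{\Delta T}{16}.
\]

For an open phase $a$ of arm $k\ge2$, let $N'_{k,a}$ be its number of pulls. Let $N_{k,a}\le2T/T_k$ be the number of these pulls at counted epochs. Write $\E_+$ and $\E_-$ for expectations conditional on the sign of this phase. The expected gain of the policy is at most
\[
\Delta\sum_{k,a}\big(p_k\E_+[N_{k,a}]-(1-p_k)\E_-[N_{k,a}]\big)
\le\Delta\sum_{k,a}p_k\big(\E_+[N_{k,a}]-\E_-[N_{k,a}]\big).
\]
Apply \eqref{eq:pinsker} given the other signs, and then Jensen's inequality. The last difference is at most $(2T/T_k)\Delta\,(\E_-[N'_{k,a}])^{1/2}$. Moreover $\E_-[N'_{k,a}]\le2\E[N'_{k,a}]$, the $N'_{k,a}$ sum to at most $T$, and there are at most $d'$ phases. So the gain of the policy is at most
\[
\frac{\Delta^2T}{d'}\sqrt{2Td'}=\frac{\Delta T}{32}.
\]
The regret averaged over the prior is at least $\Delta T/32\ge\sqrt{Td}/2048$, and some instance attains the average.

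For the last claim, note that all Fourier coefficients of $\one\{T_k\mid t\}$ equal $1/T_k$. Every coefficient of arm $k$ therefore has modulus between $1/(2T_k)-\Delta$ and $1$. If all periods are at most $\sqrt{\bar n}$, then $\Delta\le\bar n^{-3/4}/32\le1/(4T_k)$. Under the stated hypothesis we get $b_k^{\min}\ge1/(4T_k)\ge\log\bar n/(4c_0\sqrt{\bar n})$. Both inequalities in \eqref{eq:spectral} follow when $c_0$ is small enough.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower-unknown}}]
We may assume $\alpha>0$. The number
\[
\Lambda_v=4\e^2\Big(\frac{v-1}{v+1}\Big)^2\Big(1-\frac2v\Big)^v
\]
tends to $4$ as $v\to\infty$. Fix an integer $v\ge5$ with $\Lambda_v>4^\alpha$. Asymptotic notation refers to $L\to\infty$.

\emph{Step 1: the classes.}
Let $P=\log L\,\log\log L$ and $Q=(1+1/v)P$. In this proof, $w$ is the integer with $Q^{w+1}\le L<Q^{w+2}$, so $w\sim\log L/\log\log L$. By the prime number theorem, $[P,Q]$ contains $(1+o(1))(\log L)/v$ primes. For large $L$ we can therefore fix $vw$ of them.

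Put $h=\lfloor2P/v\rfloor$. A fixed prime $\ell$ is \emph{on} at epoch $t$ if $t\bmod\ell\in\{0,\dots,h-1\}$. Let $\mathcal C$ consist of the classes obtained by choosing $w$ of the primes and one such residue for each. Their moduli are at most $L$, and their number is
\[
M=\binom{vw}{w}h^w\le2^{vw}L=L^{1+o(1)} .
\]
An epoch $t\in C$ is \emph{private} to $C$ if exactly $w$ primes are on at $t$. It then lies in no other member of $\mathcal C$. By the Chinese remainder theorem, the integers private to $C$ have density at least
\[
\theta=Q^{-w}(1-2/v)^{vw}\ge L^{-1-o(1)}.
\]
They repeat with a period of at most $Q^{vw}\le T$. Each class thus has at least $m=\lceil\theta T/2\rceil$ private epochs in the horizon. Since $T\ge KL^5$, we have $m\ge KM^2$ for large $L$. Put $\Delta=\frac14\sqrt{K/m}\le\frac14$.

\emph{Step 2: the instances.}
For every set of $w+1$ of the primes, introduce a \emph{blocking} arm. Its mean is $1$ when all these primes are on, and $0$ otherwise. Its period is at most $Q^{w+1}\le L$. There are at most $2^{vw}$ blocking arms, and we call the other arms \emph{ordinary}. As $K\ge L^2$, we have $M+2^{vw}\le K/2$ for large $L$.

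An instance is given by an injection $\iota$ from a subset of $\mathcal C$ to the ordinary arms. Arm $\iota(C)$ has mean $\frac12+\Delta\one\{t\in C\}$, and the remaining ordinary arms have mean $\frac12$. Let $R$ be the largest expected regret of the policy over these instances. We claim that
\begin{equation}\label{eq:target}
R\ge M\sqrt{Km}/8 .
\end{equation}
This is clear if $R>m/4$, so assume $R\le m/4$. Pulling an ordinary arm when more than $w$ primes are on costs at least $1/4$. In every instance, the expected number of such pulls is thus at most $m$.

\emph{Step 3: each class is a separate problem.}
Draw $\iota$ uniformly among the injections defined on all of $\mathcal C$. Fix $C$ and condition on the other values of $\iota$. Then $\iota(C)$ is uniform on a set $\mathcal U$ of at least $K/2$ ordinary arms. Let $\E_k$ refer to the instance with $\iota(C)=k$, and $\E_0$ to the instance in which $C$ is unassigned.

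Let $t_0$ be the $m$th private epoch of $C$. Up to $t_0$, let $N_k$ count the pulls of arm $k$ at private epochs of $C$, and let $N_k'$ count its pulls at all epochs of $C$. Then $\sum_{k\in\mathcal U}N_k\le m$, and Step 2 gives $\sum_{k\in\mathcal U}\E_0[N_k']\le2m$. By \eqref{eq:pinsker} and Jensen's inequality,
\[
\frac1{|\mathcal U|}\sum_{k\in\mathcal U}\E_k[N_k]
\le\frac{2m}K+\frac{m\Delta}2\sqrt{\frac{4m}K}=\frac{2m}K+\frac m4\le\frac m2 .
\]
At a private epoch of $C$, every arm other than $\iota(C)$ loses at least $\Delta$. These epochs therefore contribute at least $\Delta m/2$ to the average regret. Different classes have disjoint private epochs, so summing over $\mathcal C$ proves \eqref{eq:target}.

\emph{Step 4: counting.}
From $w!\le\e\sqrt w\,(w/\e)^w$ we get $\binom{vw}w\ge(\e(v-1))^w2^{-o(w)}$. Also $h=(1-o(1))\,2Q/(v+1)$, and $Q^w>L/Q^2=L\,2^{-o(w)}$. Hence
\[
M^2\theta\ge Q^w\Lambda_v^{\,w}\,2^{-o(w)}\ge L\,\Lambda_v^{\,w}\,2^{-o(w)} .
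\]
By \eqref{eq:target}, $R\ge\Lambda_v^{w/2}\,2^{-o(w)}\sqrt{KLT}$. Since $\Lambda_v^{1/2}>2^\alpha$ and $\tau^*(L)=2^{(1+o(1))w}$ by \eqref{eq:wigert}, the theorem follows.
\end{proof}

\end{document}
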